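# Algebraic Data Type Removal, Universal Induction, and the Pigeonhole Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which properties of functional programs can be proved by removing Algebraic Data Types (ADTs) from Constrained Horn Clauses with the fold/unfold and differential replacement rules of De Angelis, Fioravanti, Pettorossi, and Proietti. We consider first-order programs that come with termination measures and with equality, selector, and size functions. The rules may use the totality and functionality facts that hold by construction.

If one constant function may be added to the program as an induction hint, then the rules prove exactly the properties provable by induction on universal formulas. This holds when the ADT-free clauses must have a model definable in linear arithmetic. It also holds, over a correspondingly stronger theory of the integers, when any model is accepted.

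We then show that the pigeonhole principle for lists, which has a short proof by unrestricted induction, is out of reach: every removal of its ADTs, with or without hints, yields unsatisfiable clauses. For a variant with hashed keys, this remains true after adding any linear-arithmetic catamorphisms. Finally, every computable strategy diverges or produces a false positive on some problem that the rules can turn into satisfiable ADT-free clauses.

## 1 Introduction

*Constrained Horn Clauses* (CHCs) are a common intermediate language of program verifiers: a program has a given property exactly when an associated set of clauses is satisfiable. When the program manipulates *algebraic data types* (ADTs), such as lists and trees, a satisfiability proof usually needs an inductive argument.

One response is to build induction into the solver [6, 7]. Another is to transform the clauses until no ADT is left, and to give the result to a solver for Linear Integer Arithmetic (LIA) [3]. De Angelis, Fioravanti, Pettorossi, and Proietti [1, 2] strengthened the second method with *difference predicates*. They observed that these can play the part of lemmas, and their tool compares well with an inductive prover. Later methods observe ADT values through auxiliary *catamorphisms* [4, 5].

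That comparison is experimental, and it leaves open whether transformation can really replace induction. When ADT removal fails, the cause may be the strategy, the integer solver, or the rules themselves. In [1] incompleteness is attributed to the undecidability of CHC satisfiability. This does not locate the cause, because satisfiability is undecidable for the ADT-free clauses too.

We separate the three causes. Our results concern first-order functional programs with termination measures and a small standard prelude (Section 3). They apply to the rules of [1], using only the totality and functionality facts that hold by construction (Section 4). Our contributions are the following.

(1) **An exact characterization.** Whatever ADT removal proves is provable by induction on universal formulas (Theorem 1). The converse holds if the program may be extended by a *hint*, a recursive function that always returns 0 (Theorem 2). Both results hold for a solver that finds LIA-definable models. They also hold for a *perfect* solver, which recognizes all satisfiable integer clauses, if induction formulas may mention arbitrary relations on the integers.

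(2) **A limit that no strategy and no solver can overcome.** ADT removal cannot prove that a duplicate-free list of integers from $[0,n)$ has at most $n$ elements, although unrestricted induction proves this with no auxiliary function. For a variant with hashed keys, no family of LIA catamorphisms helps (Theorem 3).

(3) **The existence of a best strategy depends on the solver.** For LIA-definable models, one strategy with hints succeeds whenever any strategy does (Corollary 1). For a perfect solver there is no such computable strategy (Theorem 4).

Section 2 presents the pigeonhole example. Section 3 defines programs, their clauses, and universal induction. Section 4 recalls the rules and bounds their power, and Section 5 gives an algorithm that attains the bound. Section 6 contains the impossibility results, and Section 7 discusses related work. The proofs are in the Appendix.

## 2 A Motivating Example

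The following OCaml program *Pigeon* depends on a function `key` from integers to integers. Booleans are written as 0 and 1.

```
let rec len l = match l with
  | [] -> 0  | a::x -> 1 + len x
let rec mem k l = match l with
  | [] -> 0  | a::x -> if key a = k then 1 else mem k x
let rec nodup l = match l with
  | [] -> 1  | a::x -> if mem (key a) x = 1 then 0 else nodup x
let rec below n l = match l with
  | [] -> 1  | a::x -> if 0 <= key a && key a < n then below n x else 0
```

For every choice of `key`, the program satisfies the pigeonhole principle:

$$n\ge 0\ \wedge\ \mathit{nodup}(x)=1\ \wedge\ \mathit{below}(n,x)=1\ \rightarrow\ \mathit{len}(x)\le n. \tag{PHP}$$

The corresponding goal is:

```
false :- N>=0, L>N, U=1, V=1, nodup(X,U), below(N,X,V), len(X,L).
```

The inductive proof is short. Structural induction shows that for all $x$ and $k$ there is a list $z$ with two properties:

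- the keys of $z$ are those of $x$ other than $k$;
- if $x$ is duplicate-free, then so is $z$, and $\mathit{len}(z)=\mathit{len}(x)-\mathit{mem}(k,x)$.

Structural induction also shows that $\mathit{below}(n,x)=1$ iff all keys of $x$ lie in $[0,n)$. PHP follows by induction on $n$, removing the largest admissible key. The first lemma asserts the *existence* of a list, and we will see that transformation cannot imitate this.

Let $\mathit{Pigeon}_{id}$ be the program with `key a = a`. For it, a catamorphism provides a way around the existential lemma. Let $\mathit{cnt}(t,x)$ count the elements of $x$ in $[0,t)$. Then PHP follows by induction on $t$ from the universal lemmas

- $\mathit{cnt}(0,x)=0$ and $0\le\mathit{mem}(t,x)\le 1$,
- $\mathit{nodup}(x)=1\rightarrow \mathit{cnt}(t+1,x)\le \mathit{cnt}(t,x)+\mathit{mem}(t,x)$,
- $\mathit{below}(n,x)=1\rightarrow \mathit{cnt}(n,x)=\mathit{len}(x)$.

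Now let $\mathit{Pigeon}_{hash}$ be the program with `key a = hash a`, where:

```
let rec rem q m = if 0 < m && m <= q then rem (q-m) m else q
let rec unpair r q =
  if 0 <= q && q < r then unpair (r-q-1) (q+1) else rem q (r+1)
let hash a = unpair a 0
```

Thus $\mathit{hash}(q(q+1)/2+r)=q \bmod (r+1)$ for $0\le r\le q$. The first inductive proof is unaffected, since it never inspects `key`. We will show, however, that no LIA catamorphisms can take the place of $\mathit{cnt}$.

## 3 Constrained Horn Clauses and Universal Induction

The integers are our only basic type, and we fix finitely many inhabited ADTs. A *constraint* is a quantifier-free LIA formula. A *clause* has the form $H\leftarrow c,G$, where $c$ is a constraint, $G$ is a multiset of atoms, and $H$ is an atom or *false*. In the latter case it is a *goal*. A clause *has basic types* if no ADT term occurs in it.

**Programs.** Terms are built from variables, $0,1,+,-$, constructors, and program functions. A *call* is a term whose outermost symbol is a program function. A *test* is a boolean combination of equations and inequalities between integer terms. A *program* $P$ defines finitely many terminating functions by cases of the form

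$$f(\pi)=r_1 \text{ if } \gamma_1,\quad\ldots,\quad r_m \text{ if } \gamma_m .$$

The patterns $\pi$ of $f$ are linear constructor patterns with variables at integer positions. They are pairwise non-unifiable and cover all arguments. The terms $r_i$ and the tests $\gamma_i$ use only variables of $\pi$ and do not contain the call $f(\pi)$ itself. As in a cascade of conditionals, exactly one $\gamma_i$ holds, whatever values the calls in the tests return.

Every program includes a *prelude*. For an ADT with constructors $C_1,C_2,\ldots$, this consists of:

- $\mathit{tag}(C_i(\bar x))=i$;
- $\mathit{sel}_{ij}(C_i(\bar x))=x_j$, with a fixed default value on the other constructors;
- $\mathit{size}(C_i(\bar x))=1+\sum_j \mathit{size}(x_j)$, summed over the ADT fields.

The prelude also has an equality test $\mathit{eq}$ at every type, with values 1 and 0. On integers it is defined by cases, and on ADTs it is primitive. We write $s\approx t$ for $\mathit{eq}(s,t)=1$. A *property* is a test $\psi(\bar x)$ that contains a call, read with its variables universally quantified.

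**Translation.** Choose a variable $Y_t$ for every call $t$. For a term or formula $e$, let $[e]$ be $e$ with each outermost call $t$ replaced by $Y_t$. The conjunction $\mathit{Ev}(e)$ has one atom $f([\bar s];Y_{f(\bar s)})$ for each distinct call $f(\bar s)$ in $e$. We use the same notation for sets of terms and formulas. Each alternative of each case becomes the clause

$$f(\pi;Y)\leftarrow[\gamma_i],\ Y=[r_i],\ \mathit{Ev}(\gamma_i,r_i),$$

where an equation between ADT terms is solved by unification. The test $\mathit{eq}$ on an ADT has the clauses

$$\begin{aligned}
\mathit{eq}(U,U;B)&\leftarrow B=1\\
\mathit{eq}(C_i(\bar X),C_j(\bar Y);B)&\leftarrow B=0 &&\text{for } i\ne j\\
\mathit{eq}(C_i(\bar X),C_i(\bar Y);B)&\leftarrow B=0,\ \mathit{eq}(X_j,Y_j;B)&&\text{for each field } j.
\end{aligned}$$

The set $\mathit{Cls}(P,\psi)$ consists of these clauses and the goal $\mathit{false}\leftarrow\neg[\psi],\mathit{Ev}(\psi)$. Atoms with its predicates are *program atoms*. A program atom $f(\bar s;t)$ can be read as the equation $f(\bar s)=t$.

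**Universal induction.** Let *Lin* be the class of Presburger-definable relations on $\mathbb Z$, and let *All* be the class of all relations on $\mathbb Z$. Throughout, $\mathcal K$ is one of the two. We use first-order logic with equality, the terms of $P$, and a symbol for each relation in $\mathcal K$. The theory $\mathit{Ax}(P)$ consists of the universal closures of:

- **(A1)** all quantifier-free formulas over $0,1,+,-,\mathcal K$ that are valid in $\mathbb Z$;
- **(A2)** $\bigvee_i(\gamma_i\wedge f(\pi)=r_i)$, for each case of $P$;
- **(A3)** $\bigvee_i\big(\mathit{tag}(x)=i\wedge x=C_i(\mathit{sel}_{i1}(x),\mathit{sel}_{i2}(x),\ldots)\big)$, for each ADT;
- **(A4)** $\mathit{size}(x)\ge0$ and $(x=y\wedge \mathit{eq}(x,y)=1)\vee(x\ne y\wedge \mathit{eq}(x,y)=0)$.

The theory $\mathit{UI}_{\mathcal K}(P)$ of *universal induction* adds the axiom

$$\varphi(0)\wedge\forall n\ge0\,(\varphi(n)\rightarrow\varphi(n+1))\ \rightarrow\ \forall n\ge0\ \varphi(n)$$

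for every $\varphi$ of the form $\forall\bar u\,\theta$ with $\theta$ quantifier-free. The variables $\bar u$ and the parameters of $\varphi$ may have any type. Induction on $\mathit{size}$ yields structural induction for such formulas. The theory therefore covers the usual proofs with generalized hypotheses, nested inductions, and universally quantified lemmas.

**Ranks.** For integer tuples of equal length, $\bar a\prec\bar b$ means that $\bar a$ precedes $\bar b$ lexicographically once negative entries are replaced by 0. This relation is a constraint and is well-founded.

A program is *ranked* if each function $f$ has a tuple $m_f(\bar x)$ of integer terms, all tuples having the same length, such that the following holds. For every clause $f(\bar s;t)\leftarrow c,G$ of the translation and every atom $g(\bar s';t')$ of $G$, the theory $\mathit{UI}_{\mathit{Lin}}(P)$ proves

$$c\wedge G\rightarrow m_g(\bar s')\prec m_f(\bar s).$$

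Structural recursion and primitive recursion on integers give ranked programs. The rank is the height of $f$ in the call graph, followed by the size or the value of the recursion argument. Both versions of *Pigeon* are ranked in the same way.

## 4 Transformation Rules and a Bound on Their Power

A *transformation sequence* $\Gamma_0\Rightarrow\cdots\Rightarrow\Gamma_n$ starts from $\Gamma_0=\mathit{Cls}(P,\psi)$. It comes with a mapping $\ell$ from predicates to natural numbers, called *levels*, such that no clause of $\Gamma_0$ has a body atom of higher level than its head. We place *false* above all levels.

The notation $F(X;Y)$ stands for a conjunction of program atoms that is total and functional from $X$ to $Y$. Each step applies one of the following rules of [1].

- **(R1) Definition.** Add a clause $\mathit{newp}(\bar X)\leftarrow c,G$, where $\mathit{newp}$ is fresh, $G$ consists of program atoms, and $\bar X$ are variables of the body. The level of $\mathit{newp}$ is the largest level in $G$.
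- **(R2) Unfolding.** Replace a clause by its resolvents, on one program atom, with the clauses of $\Gamma_0$. Resolvents with unsatisfiable constraints are omitted.
- **(R3) Folding.** Given an earlier definition $K\leftarrow d,B$, replace $H\leftarrow c,G,B\vartheta$ by $H\leftarrow c,G,K\vartheta$. This requires that $c\rightarrow d\vartheta$ is valid and $\ell(K)\le\ell(H)$.
- **(R4) Clause Deletion.** Delete a clause with an unsatisfiable constraint.
- **(R5) Functionality.** In a body, replace $F(X;Y),F(X;Z)$ by $Y=Z,F(X;Y)$.
- **(R6) Totality.** Delete $F(X;Y)$ from a body if $Y$ occurs nowhere else in the clause.
- **(R7) Differential Replacement.** Given an earlier definition $\mathit{diff}(Z)\leftarrow d,F(X;Y),R(V;W)$, replace $H\leftarrow c,G,F(X;Y)$ by $H\leftarrow c,G,R(V;W),\mathit{diff}(Z)$. This requires that $W$ is fresh for the replaced clause, $c\rightarrow d$ is valid, and $\ell(\mathit{diff})<\ell(H)$.

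Soundness depends on **Condition (U)**: every definition used for folding is unfolded, at some step, on an atom of its own level.

We adopt three conventions.

1. As in [1], the side conditions of R5–R7 are those that hold by construction. Each atom goes from its arguments to its result, and a conjunction is a composition of such atoms. Any other functionality fact would itself need a proof.
2. ADT equations are solved by unification, and the resulting integer equations go to the constraint.
3. We identify clauses that differ by equivalent constraints, by giving a name to an integer term, or by exchanging integer terms that are equal under the constraint.

The *output* of a sequence consists of the goals of $\Gamma_n$ and the clauses of $\Gamma_n$ for all predicates on which these goals depend. An *ADT removal* for $(P,\psi)$ is a sequence, with any level mapping, that satisfies (U) and whose output has basic types.

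An ADT removal is *$\mathcal K$-successful* if its output has a model whose relations belong to $\mathcal K$. Thus *Lin*-success can be certified by an LIA model, while *All*-success means only that the output is satisfiable. An unsatisfiable output for a true property is a *false positive*.

**Theorem 1 (Upper Bound).** *Let $P$ be a ranked program and $\psi$ a property. If some ADT removal for $(P,\psi)$ is $\mathcal K$-successful, then $\mathit{UI}_{\mathcal K}(P)$ proves $\psi$.*

*Proof.* See Appendix A.1.

## 5 An Algorithm for ADT Removal

By Condition (U), the rules can only follow recursions that are present in the program. We supply further recursions by a device familiar from ACL2 [16].

Let $\bar y=(\bar v,\bar z)$ be a tuple of variables, where $\bar v$ are integer variables called *counters*. Let $\bar t_1,\ldots,\bar t_m$ be tuples of terms of $P$ over $\bar y$, each with the types of $\bar y$. A *hint* is a function

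$$h(\bar b,\bar y)=h(\bar v,\bar t_1)+\cdots+h(\bar v,\bar t_m)\ \text{ if }\ \bar v\prec\bar b,\qquad 0\ \text{ otherwise}.$$

A hint terminates because of its test, and it always returns 0, so it asserts nothing about $P$. A ranked program stays ranked when hints are added: prefix the old ranks with 0, give $h$ the rank $(1,\bar b)$, and pad with zeros.

Our algorithm uses a finite set $E$ of tests that express the axioms through $\mathit{eq}$. It contains:

- (A2) and (A3), with $\approx$ in place of equality between ADT terms, and $\mathit{size}(x)\ge0$;
- at every type, $x\approx x$, $\ \mathit{eq}(x,y)=0\vee x\approx y$, and $x\approx y\wedge x\approx z\rightarrow y\approx z$;
- $\bar x\approx\bar y\rightarrow g(\bar x)\approx g(\bar y)$, for each constructor or function $g\neq\mathit{eq}$ of positive arity.

For a tuple $\bar s$ of terms, $\mathit{Ev}(e)\langle\bar s\rangle$ is a copy of $\mathit{Ev}(e)$ with $[\bar s]$ substituted for the variables of $e$ and with fresh result variables. To *drop* an atom $f(\bar s;t)$ is to fold it using the definition $\mathit{top}_f\leftarrow f(\bar X;Y)$.

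---

**Algorithm $\mathcal U_k$** (for $k\ge3$)

*Input:* a program $P$ and a property $\psi(\bar x)$.
*Output:* a set of clauses with basic types.

1. Let $\bar v$ be $k$ counters, and let $\bar z$ consist of $\bar x$ and $k$ further variables of each type. Let $T$ be the set of terms over $\bar y=(\bar v,\bar z)$ with at most $k$ symbols. Add the hint $h$ given by all well-typed tuples $\bar t_1,\ldots,\bar t_m$ over $T$. Give $h$ level 1 and all other program predicates level 0.

2. Introduce the definitions of $\mathit{top}_f$ for $f$ in $P$. For each $\alpha\in E$, define $\mathit{ax}_\alpha(\bar Z)\leftarrow\mathit{Ev}(\alpha)$, where $\bar Z$ are the integer variables of the body. Remove the ADTs from these definitions as in Lemma 4 of the Appendix.

3. Define $\mathit{new}(\bar b,\bar Z)\leftarrow h(\bar b,\bar y;O),\mathit{Ev}(T)$, where $\bar Z$ are the integer variables of $\bar y$ and $\mathit{Ev}(T)$.

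4. Apply R7 to the goal, with $F=\mathit{Ev}(\psi)$ and $R=\big(h(\bar2,\bar1,\bar z;O),\ \mathit{Ev}(T)\langle\bar1,\bar z\rangle\big)$. Here $\bar 1$ and $\bar 2$ are constant tuples. Fold $R$ using $\mathit{new}$.

5. Unfold the definition of $\mathit{new}$ on $h$. In the clause where the test fails, drop all atoms. The other clause contains two copies of $\mathit{Ev}(T)$ and the atoms $h(\bar v,[\bar t_j];O_j)$, where brackets refer to the second copy. Apply R7 to it, with $F$ equal to the two copies and $R$ consisting of:
   - $\mathit{Ev}(T)\langle\bar t_j\rangle$ for every $j$;
   - $\mathit{Ev}(\alpha)\langle\bar s\rangle$ for every $\alpha\in E$ and every well-typed tuple $\bar s$ over $T$.

   Fold each $h(\bar v,[\bar t_j];O_j),\mathit{Ev}(T)\langle\bar t_j\rangle$ using $\mathit{new}$, and each $\mathit{Ev}(\alpha)\langle\bar s\rangle$ using $\mathit{ax}_\alpha$.

6. The difference predicates of Steps 4 and 5 are defined with constraint *true*, and their arguments are all integer variables of $F,R$ except $O$. In their definitions, delete the $h$ atom, if any, by R6. Then merge atoms with equal predicates and arguments by R5 as long as possible, and drop all atoms.

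---

**Theorem 2 (Characterization).** *Let $P$ be a ranked program and $\psi$ a property. For every $k\ge 3$, Algorithm $\mathcal U_k$ terminates and constructs an ADT removal for $P$ extended by one hint. The following are equivalent:*

(a) *$\mathit{UI}_{\mathcal K}(P)$ proves $\psi$;*

(b) *$\mathcal U_k$ is $\mathcal K$-successful for all sufficiently large $k$;*

(c) *for some extension of $P$ by hints, some ADT removal is $\mathcal K$-successful.*

*Proof.* See Appendices A.2 and A.3.

The output of $\mathcal U_k$ is at least exponential in $k$, so we do not propose the algorithm as a tool. Its interest is that it makes no heuristic choice. It applies R7 twice and leaves the discovery of all lemmas to the integer solver.

It is decidable whether given Presburger formulas form a model of given clauses. Enumerating $k$ together with the candidate models therefore gives the following.

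**Corollary 1.** *There is a procedure that, on ranked programs, finds a Lin-successful ADT removal with one hint whenever some Lin-successful ADT removal exists, with or without hints.*

Most inductive proofs are sequences of lemmas, each proved by a single induction. For these the hints need not mention the program or its data types.

**Proposition 1.** *Let $\varphi_1,\ldots,\varphi_r$ be quantifier-free formulas with $\varphi_r=\psi$, and let $\mu_1,\ldots,\mu_r$ be integer terms, all over variables $\bar z$. Suppose that each $\varphi_i(\bar z)$ follows from $\mathit{Ax}(P)$, the universal closures of $\varphi_1,\ldots,\varphi_{i-1}$, and the hypothesis*

$$\forall\bar z'\,\big(\mu_i(\bar z')\prec\mu_i(\bar z)\rightarrow\varphi_i(\bar z')\big).$$

*Then, for some $m$, there is a $\mathcal K$-successful ADT removal whose only hints are $r$ copies of the integer countdown*

$$h(b,v,u)=h(v,v-1,1)+\cdots+h(v,v-1,m)\ \text{ if } v\prec b,\qquad 0 \text{ otherwise}.$$

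For example, Table 2 of [1] lists three equations on list reversal that CVC4 proves and AdtRem does not. All three have standard proofs of this form. With our encoding of list equality, they are therefore within reach of the rules once countdowns are added.

## 6 Limits of ADT Removal

In this section the only ADT is that of integer lists. An *integer function* is a program function whose definition involves no ADT, directly or indirectly. An *LIA catamorphism* is a tuple $F$ of integer-valued functions defined by

$$F(\bar p,[\,])=\alpha(\bar p),\qquad F(\bar p,a::x)=\beta\big(\bar p,a,F(\delta(\bar p,a),x)\big).$$

Here $\bar p$ are integer parameters, and $\alpha,\beta,\delta$ are Presburger-definable maps, computed by tests and integer functions. The parameters may change during the recursion. This covers left and right folds with LIA operations, such as length, sum, maximum, sortedness, $\mathit{cnt}$, and access by index.

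**Theorem 3 (Unprovability of the Pigeonhole Principle).** *Let $P$ be a ranked program obtained either*

(i) *from $\mathit{Pigeon}_{id}$ by adding any integer functions, or*

(ii) *from $\mathit{Pigeon}_{hash}$ by adding any integer functions and LIA catamorphisms.*

*Then $\mathit{UI}_{\mathit{All}}(P)$ does not prove PHP. Hence every ADT removal for $(P,\mathrm{PHP})$, with or without hints, has an unsatisfiable output. The same holds for the property $\mathit{on}(n)=1\rightarrow\mathrm{PHP}$, where $\mathit{on}$ is any integer function of $P$ that equals 1 at infinitely many $n\ge0$.*

*Proof.* See Appendices A.4 and A.5.

The proof views an inductive argument as a procedure that holds boundedly many values and turns every alleged counterexample into a smaller one. An adversary presents a list that ends in an impossible tail, with $N$ distinct keys drawn from $N-1$ values. To approach that tail, the procedure must pass many elements and forget most of their keys. The adversary then reuses a forgotten key and replaces the tail by a real list. The main difficulty is to do this without changing any catamorphism value that the procedure holds.

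Some restriction on the added functions is necessary. PHP becomes provable by universal induction if one adds a function that deletes a key from a list, or a version of $\mathit{cnt}$ that calls `hash`.

The theorem also limits the abstraction of Katsura et al. [5], which replaces each list by a tuple of catamorphism values.

**Corollary 2.** *For every catamorphism with Presburger-definable structure maps, the abstraction in [5] of $\mathit{Cls}(\mathit{Pigeon}_{hash},\mathrm{PHP})$ is unsatisfiable. This includes affine catamorphisms of every dimension.*

One might still hope to avoid false positives whenever the rules allow it. Call a *strategy* any partial computable function that maps a problem $(P,\psi)$ to an ADT removal for it, possibly with hints.

**Theorem 4 (No Best Strategy).** *There is a computable sequence $(P_e,\psi_e)$ of ranked programs with true properties for which the set*

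$$\{e\mid \text{some ADT removal for }(P_e,\psi_e)\text{ has a satisfiable output}\}$$

*is $\Sigma^0_2$-complete, whether or not hints are allowed. Every strategy diverges or produces a false positive on some $(P_e,\psi_e)$ for which Rules R1–R3, without hints, give a satisfiable output with basic types.*

*Proof.* See Appendix A.6.

## 7 Related Work and Conclusions

The rules and their soundness are due to De Angelis et al. [1], building on Tamaki and Sato [13]. The journal version [2] gives conditions under which a given transformation preserves satisfiability in both directions. It does not determine when a successful transformation exists. Our proof of Theorem 1 carries out a soundness argument in the style of [13] inside a weak theory.

Hetzl and Vierling have developed the method of matching an inductive prover with a logical theory and then proving independence results for that theory. They characterize clause set cycles in this way [8]. For lists, they show that quantifier-free induction does not prove right cancellation of concatenation, and so is weaker than universal induction [9]. Theorem 3 is a lower bound for universal induction itself, in the presence of lengths, arbitrary integer relations, and catamorphisms. Murali et al. [10] show that unfolding followed by quantifier-free reasoning is complete for a first-order theory without induction. Our Lemma 3 is a simpler Herbrand argument of the same kind.

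The closest precedent for Theorem 3 is the result of Paris and Wilkie [11] that existential induction does not prove the pigeonhole principle for an uninterpreted function. There the function is seen one value at a time. Here lists can be quantified over, rebuilt, and inspected by recursive functions that read all their elements. Our adversary follows the pattern of the pebble games used for resolution width [12].

Several other ingredients are borrowed. Lemma 2 adapts witnessing arguments from bounded arithmetic [14, 15]. Instantiating universal invariants inside Horn clauses appears in [17]. The function `hash` is a variant of Gödel's $\beta$-function, and the set built in Lemma 5 resembles the switching components of discrete tomography.

For ranked programs with hints, then, ADT removal has exactly the power of universal induction. Its failure on the pigeonhole principle comes from the rules, and no strategy or integer solver can repair it. Going further requires richer auxiliary functions or lemmas with existential quantifiers. We leave open whether hints are needed in Theorem 2. The negative results hold with or without them.

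## Appendix

Over (A1), universal induction is equivalent to the following *least number principle* for quantifier-free $\theta$ with parameters:

> If $\theta(n,\bar u)$ holds for some $n\ge0$ and some $\bar u$, then there is a least such $n$.

To derive the principle, use induction on $\forall n'\forall\bar u\,(0\le n'<n\rightarrow\neg\theta(n',\bar u))$. For the converse, take a least counterexample. Applying the principle one coordinate at a time shows that every nonempty, existentially definable set of tuples of nonnegative integers has a lexicographically least element.

### A.1 From Transformations to Induction

In any model of $\mathit{Ax}(P)$, the constructors are injective (by $\mathit{sel}$), have disjoint ranges (by $\mathit{tag}$), and form no cycles (by $\mathit{size}$). So a valuation that equates two terms factors through their most general unifier. Reading program atoms as equations, (A2)–(A4) also give:

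> **(Comp)** Every true program atom is the head of an instance of a clause of $\Gamma_0$ whose body is true.

**Lemma 1.** *Let $P$ be ranked and let $\mathit{Cls}(P,\psi)=\Gamma_0\Rightarrow\cdots\Rightarrow\Gamma_n$ satisfy (U). Let $I$ interpret every predicate by a quantifier-free formula. If $\mathit{UI}_{\mathcal K}(P)$ proves all clauses of $\Gamma_n$ under $I$, then it proves $\psi$.*

*Proof.* We work in an arbitrary model of $\mathit{UI}_{\mathcal K}(P)$. A valuation *violates* $H\leftarrow c,G$ if:

- it satisfies $c$ and the program atoms of $G$, read as equations;
- it satisfies $I(A)$ for the other atoms $A$ of $G$;
- it falsifies $I(H)$.

The level of a clause is that of its head. No rule creates a body atom of higher level. The *weight* of a violation of a clause of level $k$ is the multiset of the ranks $m_f(\bar s)$ of its program atoms $f(\bar s;t)$ of level $k$ in the body. We replace negative entries by 0 and compare weights in the multiset order.

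The *roots* are the initial goal, the definitions, and the clauses $D_f\colon f(\bar X;Y)\leftarrow f(\bar X;Y)$ for program predicates $f$. A root is *cyclic* if it is some $D_f$ or a definition used for folding. We show, by an external induction on the finitely many levels, that no root is violated. Assume this for the levels below $k$.

*Claim. If a clause $C\in\Gamma_i$ of level $k$ has a violation of weight $w$, then some cyclic root of level $k$ has a violation of weight at most $w$.*

We use downward induction on $i$. If $i=n$, then $C$ is true under $I$, so $I(A)$ fails for some program atom $A=f(\bar s;t)$ of its body. This violates $D_f$. Hence $f$ has level $k$, and the weight $\{m_f(\bar s)\}$ is at most $w$.

Let $i<n$. If $C\in\Gamma_{i+1}$, we are done. Otherwise consider the rule applied to $C$. Variables not otherwise specified get arbitrary values.

- *R2.* By (Comp), some resolvent is violated. Its constraint is satisfiable in $\mathbb Z$ by (A1), so it belongs to $\Gamma_{i+1}$. If the unfolded atom has level $k$, the weight strictly decreases, since $P$ is ranked. Otherwise the weight is unchanged.
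- *R3.* If $I(K\vartheta)$ holds, the folded clause is violated with weight at most $w$. If it fails, the definition $K\leftarrow d,B$ is violated. That definition is then a cyclic root of level $k$, and the weight is at most $w$.
- *R4.* This case is impossible, by (A1).
- *R5, R6.* The new clause is violated by the same valuation, and atoms are only removed.
- *R7.* Extend the valuation to $W$ by evaluating $R$. The definition of $\mathit{diff}$ has level below $k$ and a true body, so $I(\mathit{diff}(Z))$ holds. The new clause is violated. Its weight is $w$, because $F$ and $R$ have no atom of level $k$.

This proves the claim.

Now take a violation of a cyclic root of level $k$. If the root is $D_f$, then (Comp) gives a violation of a clause of $\Gamma_0$ with strictly smaller weight. If it is a definition, then (U) and the case of R2 give such a violation in some $\Gamma_j$. By the claim, some cyclic root of level $k$ then has a violation of strictly smaller weight.

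There are finitely many roots, so their weights have bounded size. Encode a weight by listing its ranks in decreasing order, each preceded by 1, and padding with zeros to a fixed length. The multiset order becomes the lexicographic order. The codes of the weights of violations of cyclic roots of level $k$ form an existentially definable set with no least element. So this set is empty.

By the claim, no other root of level $k$ is violated either. At the top level we conclude that the initial goal is not violated, that is, $\psi$ holds. ∎

*Proof of Theorem 1.* Let $I$ be the given model on the predicates of the output, and *true* on all other predicates. Under $I$, each clause of $\Gamma_n$ is an instance of (A1) or has a true head. Apply Lemma 1. ∎

### A.2 A Normal Form for Universal Induction

**Lemma 2.** *Suppose that $\mathit{UI}_{\mathcal K}(P)$ proves $\psi(\bar x)$. Then there are variables $\bar y=(\bar v,\bar z)$ with $\bar x\subseteq\bar z$, a quantifier-free formula $\chi(\bar y)$ without ADT equations, and tuples $\bar t_1,\ldots,\bar t_m$ of terms over $\bar y$ with the following properties. Here $\bar v_j$ denotes the counter part of $\bar t_j$.*

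**(D1)** *$[\chi(\bar1,\bar z)]$ is equivalent to $\neg[\psi]$ over $\mathbb Z$.*

**(D2)** *$\mathit{Ax}(P)$ proves $\chi(\bar y)\rightarrow\bigvee_j\big(\chi(\bar t_j)\wedge\bar v_j\prec\bar v\big)$.*

*Proof.* The proof of $\psi$ uses the least number principle for finitely many formulas $\theta(n,\bar u,\bar p)$. We may assume that each has the conjunct $n\ge0$ and uses $\approx$ in place of ADT equations.

Introduce blocks of variables $(n_i,\bar u_i)$ for $i\ge1$. Enumerate pairs $(\theta_i,\bar p_i)$, where $\bar p_i$ is a tuple of terms over $\bar x$ and the blocks before $i$. Arrange that every $\theta$ is eventually paired with every well-typed tuple of terms over $\bar x$ and the blocks. For all terms $a,\bar b$ consider the formula

$$\theta_i(a,\bar b,\bar p_i)\ \rightarrow\ \theta_i(n_i,\bar u_i,\bar p_i)\wedge n_i\le a. \tag{1}$$

The formulas (1) are jointly inconsistent with $\mathit{Ax}(P)$ and $\neg\psi(\bar x)$. Otherwise, take a model and the substructure generated by $\bar x$ and the blocks. It satisfies $\neg\psi(\bar x)$ and the universal theory $\mathit{Ax}(P)$. By (1), it also satisfies the least number principles used in the proof of $\psi$, which is a contradiction.

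By compactness, finitely many formulas (1) suffice. Let them be given by $(i_j,a_j,\bar b_j)$ for $j=1,\ldots,m$, and let them involve only the blocks up to $r$. With new integer variables $e_i$, put

$$\bar v=(e_1,n_1,\ldots,e_r,n_r),\qquad\bar z=(\bar x,\bar u_1,\ldots,\bar u_r),$$

$$\chi\ =\ \neg\psi(\bar x)\wedge\bigwedge_{i\le r}\Big(e_i=1\ \vee\ \big(e_i=0\wedge\theta_i(n_i,\bar u_i,\bar p_i)\big)\Big).$$

Then (D1) is immediate. For $i=i_j$, let $\bar t_j$ set $(e_i,n_i,\bar u_i)$ to $(0,a_j,\bar b_j)$, set $e_{i+1},\ldots,e_r$ to 1, and leave everything else unchanged.

Assume $\chi(\bar y)$. Then formula (1) fails for some $j$; let $i=i_j$. So $\theta_i(a_j,\bar b_j,\bar p_i)$ holds. Since $\bar p_1,\ldots,\bar p_i$ depend only on unchanged variables, $\chi(\bar t_j)$ holds. If $e_i=1$, the counters decrease at $e_i$. If $e_i=0$, then $\theta_i(n_i,\bar u_i,\bar p_i)$ holds, so the failure of (1) gives $0\le a_j<n_i$, and the counters decrease at $n_i$. ∎

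### A.3 From Induction to Transformations

**Lemma 3.** *Let $\theta$ be a quantifier-free formula without ADT equations that is provable in $\mathit{Ax}(P)$. Then there are instances $\alpha_1,\ldots,\alpha_s$ of members of $E$, by terms over the variables of $\theta$, such that $[\alpha_1]\wedge\cdots\wedge[\alpha_s]\rightarrow[\theta]$ is valid in $\mathbb Z$.*

*Proof.* Otherwise, by compactness, some valuation in an elementary extension $\mathcal Z$ of $\mathbb Z$ satisfies $\neg[\theta]$ and $[\alpha]$ for all instances $\alpha$. Relate two terms $s,t$ when $[s\approx t]$ holds. By $E$ this is a congruence on terms. On integer terms it coincides with equality of values, by (A2) for $\mathit{eq}$ on integers.

The quotient of the term algebra therefore has a substructure of $\mathcal Z$ as its integer part, and so satisfies (A1). It satisfies (A2)–(A4) by $E$, and it falsifies $\theta$. This is a contradiction. ∎

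**Lemma 4.** *Give all predicates of $P$ level 0. The definitions of $\mathit{top}_f$ and $\mathit{ax}_\alpha$ can be transformed, each starting with an unfolding, into clauses with basic types. These clauses are true when $\mathit{top}_f$ is interpreted as true and $\mathit{ax}_\alpha$ as $[\alpha]$.*

*Proof.* In each case we perform the steps listed and then drop all remaining program atoms. By *reflexivity* we mean folding an atom $\mathit{eq}(s,s;B)$ using $\mathit{ax}_{x\approx x}$, whose interpretation gives $B=1$.

- *$\mathit{top}_f$, and $\mathit{eq}(x,y)=0\vee x\approx y$.* Unfold the only atom.
- *$x\approx x$.* Unfold. Each resolvent either sets $B=1$ or contains an atom $\mathit{eq}(X_j,X_j;B)$, to which we apply reflexivity.
- *$\mathit{size}(x)\ge0$.* Unfold, and fold each new $\mathit{size}$ atom using $\mathit{ax}_{\mathit{size}(x)\ge0}$ at its type.
- *The implications.* Unfold the atoms of the hypotheses in turn. In a branch where one of them returns 0, the formula $[\alpha]$ holds. In the remaining branch, the variables compared by the hypotheses have been identified. For a congruence axiom, merge the two $g$ atoms by R5. Then apply reflexivity to the atom of the conclusion.
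- *(A3).* Unfold $\mathit{tag}$, so that $x$ becomes some $C_i(\bar U)$. Unfold the selectors $\mathit{sel}_{ij}$, and apply reflexivity to the atom $\mathit{eq}(C_i(\bar U),C_i(\bar U);B)$.
- *(A2).* Unfold the atom of $f(\pi)$. Only the clauses of this case apply. The $i$-th resolvent contains a second copy of $\mathit{Ev}(\gamma_i,r_i)$. The first copy is intact, since $f(\pi)$ does not occur in $\gamma_i$ or $r_i$. Merge the two copies by R5, innermost calls first. Now the constraint implies $[\gamma_i]$, and the result of $f(\pi)$ is $[r_i]$. If that result has an ADT type, apply reflexivity to the atom of $f(\pi)\approx r_i$. ∎

*Proof of Theorem 2.* Every step of $\mathcal U_k$ is finite, and the output has basic types. The definitions used for folding are those of $\mathit{top}_f$, $\mathit{ax}_\alpha$, and $\mathit{new}$. Each is unfolded on an atom of its own level, so (U) holds. The level condition of R7 holds in Step 4 because the head is *false*. It holds in Step 5 because the difference predicate has level 0 and $\mathit{new}$ has level 1. So $\mathcal U_k$ constructs an ADT removal, and (b) implies (c).

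Assume (c). By Theorem 1, universal induction over the extended program proves $\psi$. Every model of $\mathit{UI}_{\mathcal K}(P)$ becomes a model of that theory when the hints are interpreted as 0. Hence (a) holds.

Assume (a). Take $\chi$ and the tuples given by Lemma 2, and apply Lemma 3 to the formula in (D2). For all large $k$, the variables of Lemma 2 can be taken among those of Step 1. We place the unused counters last, and let the tuples leave all unused variables unchanged. For all large $k$, the set $T$ also contains the terms of $\chi$, the entries of the tuples, and the instantiating terms from Lemma 3.

In Steps 4 and 5, say that the result variable of a call $t$ in a copy $\mathit{Ev}(e)\langle\bar s\rangle$ *names* the term $t(\bar s)$. In $F$, the result variable of $t$ names $t$. By induction on the named term, Step 6 merges any two atoms whose results name the same term. We interpret:

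- $\mathit{top}_f$ and $\mathit{ax}_\alpha$ as in Lemma 4;
- each difference predicate as saying that arguments which name the same term are equal;
- $\mathit{new}(\bar b,\bar Z)$ as $\bar v\prec\bar b\rightarrow\neg[\chi(\bar y)]$.

These relations belong to $\mathcal K$, and they satisfy the clauses for $\mathit{top}_f$, $\mathit{ax}_\alpha$, and the difference predicates. The clause for $\mathit{new}$ in which the test fails holds vacuously.

Consider a valuation that satisfies the body of the other clause for $\mathit{new}$. By the difference predicate, each named integer call has a single value. With these values, the $\mathit{ax}_\alpha$ atoms give the instances required by Lemma 3, so the bracketed form of (D2) holds. The $\mathit{new}$ atoms give $[\bar v_j]\prec\bar v\rightarrow\neg[\chi(\bar t_j)]$ for every $j$. Hence $\neg[\chi(\bar y)]$ holds, as required.

Finally, the body of the goal gives both $\neg[\psi]$ and $\neg[\chi(\bar1,\bar z)]$, which contradicts (D1). So we have a model, and (b) holds. ∎

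*Proof of Proposition 1.* Write ADT equations with $\approx$. By Herbrand's theorem and Lemma 3, each $[\varphi_i]$ follows over $\mathbb Z$ from finitely many instances of $E$, of the earlier lemmas, and of the induction hypothesis. Let $T$ be a finite subterm-closed set that contains $\bar z$, the terms of all $\varphi_i$ and $\mu_i$, and all instantiating terms. Let $\bar t_1,\ldots,\bar t_m$ be the tuples over $T$ with the types of $\bar z$.

Perform Step 2. Give the $i$-th countdown $h_i$ level $i$, and define

$$\mathit{new}_i(b,v,\bar Z)\leftarrow h_i(b,v,u;O),\ \mathit{Ev}(T).$$

Interpret $\mathit{new}_i$ as $v\prec b\wedge\neg(v\prec[\mu_i])\rightarrow[\varphi_i]$.

A *use* of $\varphi_l$ at $\bar t$ consists of two instances of the body of $\mathit{new}_l$ at $\bar t$. One has $(b,v,u)=(1,0,0)$. The other has $(b,v,u)=(\mu+1,\mu,0)$, where $\mu$ is the value of $\mu_l$ in its own copy of $\mathit{Ev}(T)$. One of the two satisfies the premise of the interpretation, so after folding they yield $[\varphi_l(\bar t)]$.

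Transform the definition of $\mathit{new}_i$ as in Step 5. Here $F$ is the single copy of $\mathit{Ev}(T)$, and $\mathit{Ev}(T)\langle\bar t_j\rangle$ is folded together with $h_i(v,v-1,j;O_j)$. Add to $R$ a use of every earlier $\varphi_l$ at every $\bar t_j$. The difference predicate then has level below $i$.

The folded atoms give the induction hypothesis. Indeed, if $\mu_i(\bar t_j)\prec\mu_i$ and $\neg(v\prec\mu_i)$, then $v-1\prec v$ and $\neg(v-1\prec\mu_i(\bar t_j))$. In the goal, replace $\mathit{Ev}(\psi)$ by a use of $\varphi_r$ at $\bar z$, using R7, and fold. Treat the difference predicates as in Step 6. The clauses are then satisfied, by the argument used for Theorem 2. ∎

### A.4 What LIA Catamorphisms Can Observe

Let $P$ be as in Theorem 3. We count $\mathit{len}$ and $\mathit{size}$ among its LIA catamorphisms, and we treat $\mathit{mem}$, $\mathit{nodup}$, and $\mathit{below}$ separately. We identify lists of length $N$ with vectors in $\mathbb Z^N$.

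A set $Q$ of rational linear forms on $\mathbb Z^N$ *pins* position $i$ if the $i$-th coordinate is a linear combination of members of $Q$. A set $Q$ pins at most $|Q|$ positions.

**Lemma 5.** *There is a constant $c$ with the following property. For all $n,N\ge1$ there are a nonempty set $X\subseteq\mathbb Z^N$ of lists with keys in $[0,n)$ and a finite set $\Phi$ of linear forms, called probes, such that:*

(i) *For each LIA catamorphism $F$ of $P$ and each $\bar p$, some decision tree computes $F(\bar p,S)$ for all $S\in X$ by asking for the values of at most $c$ probes at $S$.*

(ii) *Let $S\in X$ and $Q\subseteq\Phi$. Every vector in $[0,n)^N$ that agrees with the keys of $S$ at the positions pinned by $Q$ is the key vector of some $S'\in X$ with $\lambda(S')=\lambda(S)$ for all $\lambda\in Q$.*

*Proof.* For $\mathit{Pigeon}_{id}$ the only catamorphisms are $\mathit{len}$ and $\mathit{size}$, and we take $X=[0,n)^N$ and $\Phi=\emptyset$. For $\mathit{Pigeon}_{hash}$, let $c$ be the largest value of $d+o$, where $d$ is the number of parameters of a catamorphism and $o$ is its number of components.

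*Step 1: patterns of hash values.* For every $L$ there is $M\ge1$ with the following property:

> **(H)** For each $f\colon[-L,L]\to[0,n)$ there are arbitrarily large $a$ with $\mathit{hash}(a+Ms)=f(s)$ for all $s\in[-L,L]$.

Take $M=(2L+n)!$ and $r_s=M(s+L+1)$. The numbers $r_s+1$ exceed $n$. They are pairwise coprime, since a prime dividing two of them would divide $M(s-s')$ and hence $M$. The Chinese Remainder Theorem gives arbitrarily large $q\ge r_L$ with $q\bmod(r_s+1)=f(s)$ for all $s$. Put $a=q(q+1)/2+M(L+1)$.

*Step 2: the probes.* On lists of length $N$, each $F$ is a Presburger-definable function of $(S,\bar p)$. The domain of such a function splits into finitely many Presburger sets, on each of which the function is affine with rational coefficients [18].

By quantifier elimination, there are therefore a modulus $m$ and finitely many integer affine functions

$$A_\nu(S,\bar p)=\lambda_\nu(S)+\mu_\nu(\bar p)+\kappa_\nu$$

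such that $F$ is affine on each *cell*. A cell is obtained by fixing the signs of all $A_\nu$ and the residues modulo $m$ of all coordinates. We use the same $m$ for every $F$. Let $\Phi$ consist of all $\lambda_\nu$ and the parts linear in $S$ of all components of these affine maps.

*Step 3: the set $X$.* For each $Q\subseteq\Phi$ and each position $i$ not pinned by $Q$, choose a vector in $m\mathbb Z^N$ that is annihilated by $Q$ and has a nonzero $i$-th entry. Enumerate these choices as $u^1,\ldots,u^J$, with associated positions $i_1,\ldots,i_J$. Take an integer $B>n\max_{i,j}|u^j_i|$, and put

$$\sigma(\bar t)=\sum_jt_jB^ju^j\qquad\text{for }\bar t\in[0,n)^J.$$

The $i$-th entry $\sigma_i(\bar t)$ determines every $t_j$ with $u^j_i\ne0$. Indeed, if $\sum_jB^j(t_j-t'_j)u^j_i=0$, then the first nonzero coefficient would be a multiple of $B$ of absolute value below $B$, which is impossible.

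Let $L$ bound all $|\sigma_i(\bar t)|$. We can then choose functions $f_i\colon[-L,L]\to[0,n)$ with

$$f_i(\sigma_i(\bar t))=\Big(\sum_{j\,:\,i_j=i}t_j\Big)\bmod n .$$

Let $S^0_i$ be a number $a$ given by (H) for $f_i$, and put

$$X=\{S^0+M\sigma(\bar t)\mid\bar t\in[0,n)^J\}.$$

Suppose that $j$ belongs to the pair $(Q,i)$. Changing $t_j$ preserves the values of the probes in $Q$, sets the $i$-th key to any desired value, and preserves all other keys. Doing this for each unpinned position proves (ii).

*Step 4: the choice of $S^0$.* Let $R$ bound all $|\lambda_\nu(M\sigma(\bar t))|$. This bound does not depend on $S^0$. Given $F$ and $\bar p$, call $\nu$ *close* if $|A_\nu(S^0,\bar p)|\le R$. If $\nu$ is not close, the sign of $A_\nu(\cdot,\bar p)$ is constant on $X$. We choose $S^0$ so that, for every $\bar p$, the close forms $\lambda_\nu$ span a space of dimension at most $d$.

For each set of $d+1$ indices with linearly independent $\lambda_\nu$, fix a nontrivial relation $\sum_\nu\rho_\nu\mu_\nu=0$. One exists because there are only $d$ parameters. The form $\lambda=\sum_\nu\rho_\nu\lambda_\nu$ is nonzero. If all these indices were close for some $\bar p$, we would have

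$$|\lambda(S^0)|\le\sum_\nu|\rho_\nu|\,(R+|\kappa_\nu|).$$

Over all $F$ there are finitely many such inequalities, and neither their forms nor their bounds depend on $S^0$. By (H) we may choose $S^0_1,S^0_2,\ldots,S^0_N$ in turn, each as large as we wish. We make each inequality fail when we reach the last coordinate that occurs in its form.

To compute $F(\bar p,S)$, ask for at most $d$ close forms that span all the close forms. The answers determine the signs of all $A_\nu$. The residues modulo $m$ are constant on $X$, so the cell is now known. At most $o$ further probes give the value. This proves (i). ∎

### A.5 Unprovability of the Pigeonhole Principle

*Proof of Theorem 3.* We treat the property $\mathit{on}(n)=1\rightarrow\mathrm{PHP}$. For PHP itself, omit the condition on $\mathit{on}$. Suppose that $\mathit{UI}_{\mathit{All}}(P)$ proves the property, and take $\chi,\bar t_1,\ldots,\bar t_m$ from Lemma 2. By Herbrand's theorem, the formula in (D2) follows from (A1), (A2), (A4), and finitely many instances of (A3) by terms over $\bar y$.

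Let $T$ consist of the variables $\bar y$ and all subterms of $\chi(\bar y)$. Let $T'$ be a finite subterm-closed set that contains $T$, the terms $t(\bar t_j)$ for $t\in T$, and the terms of those instances of (A3). Put $K=|T'|$ and $D=5K^2$.

Choose $n>D+cK$ with $\mathit{on}(n)=1$, and put $N=n-D+1$. Take $X$ and $\Phi$ from Lemma 5, and fix the decision trees.

*The structures.* For $S\in X$ we define a structure $\mathcal M_S$. Its integers and integer functions are standard. Its lists are the ordinary lists $w$ and the *starred* lists $w\star$, where $\star$ is a new end marker. The *width* of $w\star$ is the length of $w$.

Cons, head, tail, and tag act as usual, with head, tail, and tag treating $\star$ like $[\,]$. The function $\mathit{eq}$ tests identity. For each LIA catamorphism we set $F(\bar p,w\star)=F(\bar p,wS)$. The three remaining functions are defined by their recursions, starting from the following values, where a condition stands for its truth value:

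$$\mathit{mem}(k,\star)=(D\le k<n),\qquad\mathit{nodup}(\star)=1,\qquad\mathit{below}(k,\star)=(n\le k).$$

So $\star$ behaves like a list of length $N$ with distinct keys drawn from $N-1$ values. All of $\mathit{Ax}(P)$ holds in $\mathcal M_S$, except (A3) at $x=\star$.

The value $F(\bar p,w\star)$ depends on $S$ only through one value $F(\bar p',S)$, where $\bar p'$ is determined by $\bar p$ and $w$. Evaluating $T'$ at a tuple $\bar a$ therefore asks at most $cK$ probes, and it depends on $S$ only through their answers.

Call $S$ *safe* for $Q\subseteq\Phi$ if its keys at the positions pinned by $Q$ are distinct and lie in $[D,n)$. Safety passes to subsets of $Q$. We need the following fact.

> **(Ext)** Let $T_1\subseteq T'$ be subterm-closed, and let $S$ be safe for the probes asked by $T_1$ at $\bar a$. Then some $S'\in X$ gives the terms of $T_1$ the same values at $\bar a$ and is safe for the probes asked by $T'$ at $\bar a$.

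To see this, evaluate the remaining terms from the inside out. Suppose that the probes in $Q$ have been asked and that $\lambda$ comes next. Before answering it, use Lemma 5(ii) to change $S$ so that the positions newly pinned by $Q\cup\{\lambda\}$ get distinct keys in $[D,n)$, different from those already pinned. There are enough keys, since $n-D>cK$. All earlier answers are preserved.

*Good pairs.* A pair $(S,\bar a)$ is *good* if:

1. $\chi(\bar a)$ holds in $\mathcal M_S$;
2. every starred entry of $\bar a$ has width at least $K$;
3. $S$ is safe for the probes asked by $T$ at $\bar a$.

A good pair exists. Both key functions take every nonnegative value, so there is a list $w$ with keys $0,\ldots,D-1$. In every $\mathcal M_S$, the list $x=w\star$ has $\mathit{nodup}(x)=\mathit{below}(n,x)=1$ and $\mathit{len}(x)=n+1$. Assign $n$ and $x$ to the variables of the property, 1 to the counters, and 0 or $[\,]$ to the other variables. Then (D1) gives Condition 1, and $D\ge K$ gives Condition 2. Applying (Ext) with $T_1=\emptyset$ gives Condition 3.

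We now turn any good pair into a good pair with $\prec$-smaller counters. Since the counters are standard integers, this is a contradiction.

*Descent.* Let $(S,\bar a)$ be good, and obtain $S'$ from (Ext) with $T_1=T$. From now on we work in $\mathcal M_{S'}$. The only list-valued symbols are $[\,]$, cons, and tail, and every term of $T'$ nests fewer than $K$ applications. By Condition 2, no term of $T'$ has the value $\star$ at $\bar a$. So the required instances of (A3) hold, and (D2) gives $\bar a'=\bar t_j(\bar a)$ that satisfies $\chi$ and has smaller counters.

Let $Q$ be the set of probes asked by $T$ at $\bar a'$, and let $V$ be the set of values of $T$ at $\bar a'$. By the choice of $T'$, the list $S'$ is safe for $Q$, we have $|V|\le K$, and $\star\notin V$. Only Condition 2 may fail for $(S',\bar a')$.

*Repair.* Choose $\tau\in[K,2K]$ that is not the width of any starred list in $V$. Call a starred list in $V$ *short* if its width is below $\tau$.

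By safety and Lemma 5(ii), for each $e\in[0,D)$ there is $S_e\in X$ that agrees with $S'$ on $Q$ and has the keys $e,D,D+1,\ldots,n-1$, each exactly once. The lists $S_e$ are pairwise distinct. Choose $e$ so that:

- $e\notin V$;
- $e$ is not the key of an element of $w$ for any short list $w\star$;
- $S_e$ is not a suffix of any ordinary list in $V$.

These conditions exclude at most $K+2K^2+K<D$ values, so such an $e$ exists.

Let $\rho$ map each short list $w\star$ to the ordinary list $wS_e$ and fix the rest of $V$. By the third condition, $\rho$ is injective on $V$. We claim that $t(\rho\bar a')=\rho(t(\bar a'))$ for all $t\in T$. The proof is by induction on $t$, according to its outermost symbol.

- *Cons and tail.* The list argument and the result both lie in $V$. If they are starred, their widths differ by 1 and neither equals $\tau$. So both are short or neither is, and the operation commutes with $\rho$.
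- *Head and tag.* The argument is not $\star$, so $\rho$ preserves its first element and its constructor.
- *$\mathit{eq}$.* The map $\rho$ is injective.
- *LIA catamorphisms.* On a short list, $F(\bar p,w\star)=F(\bar p,wS')=F(\bar p,wS_e)$, because $S'$ and $S_e$ agree on $Q$.
- *$\mathit{mem}$.* The values $\mathit{mem}(k,\star)$ and $\mathit{mem}(k,S_e)$ differ only for $k=e$, and $e\notin V$.
- *$\mathit{below}$.* The keys of $S_e$ are nonnegative and the largest is $n-1$.
- *$\mathit{nodup}$.* The keys of $S_e$ are distinct, and no element before $\star$ in a short list has the key $e$.

The remaining symbols are immediate. Hence $\chi(\rho\bar a')$ holds. The starred entries of $\rho\bar a'$ have width above $\tau\ge K$, and $T$ asks only probes from $Q$ at $\rho\bar a'$. So $(S',\rho\bar a')$ is good, and it has the counters of $\bar a'$. This completes the contradiction.

The statement about ADT removals follows from Theorem 2. ∎

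*Proof of Corollary 2.* Suppose that the abstraction by $F$ has a model, and let $P$ be $\mathit{Pigeon}_{hash}$ extended by $F$. Interpret each original predicate by its abstract relation, with $F(x)$ in place of each list argument $x$. Interpret the added predicates as *true*.

The abstraction in [5] also has an admissibility predicate, which contains $F([\,])$ and is closed under the structure map of cons. By structural induction, it holds of every $F(x)$. Each original clause then follows in $\mathit{UI}_{\mathit{All}}(P)$ from its abstract version, which is an instance of (A1), and from the equations of $F$. Lemma 1, applied to the empty sequence, gives a proof of PHP. This contradicts Theorem 3. ∎

### A.6 No Best Strategy

*Proof of Theorem 4.* Let $W_e$ be the $e$-th recursively enumerable set. The set $\mathit{Fin}=\{e\mid W_e\text{ is finite}\}$ is $\Sigma^0_2$-complete. Let $\mathit{on}_e(n)$ be 1 if a new element enters $W_e$ at step $n$, and 0 otherwise. This function has a primitive recursive definition that is computable from $e$.

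Let $P_e$ be $\mathit{Pigeon}_{id}$ extended by that definition, and let $\psi_e$ be $\mathit{on}_e(n)=1\rightarrow\mathrm{PHP}$. Every $\psi_e$ is true. If $W_e$ is infinite, then by Theorem 3 no ADT removal has a satisfiable output, even with hints.

If $W_e$ is finite, choose $b$ with $\mathit{on}_e(n)=0$ for all $n>b$. Give all predicates level 0 and transform the goal as follows.

1. Unfold $\mathit{len}$ $b+1$ times. The list becomes $[a_1,\ldots,a_j]$ with $j\le b$, or $a_1::\cdots::a_{b+1}::x'$.
2. Unfold $\mathit{nodup}$, $\mathit{below}$, and $\mathit{mem}$ as long as their list arguments are not variables, and unfold all $\mathit{key}$ atoms.
3. Drop the remaining atoms with list arguments, treating the definitions of $\mathit{top}_f$ as in Lemma 4.

Only R1–R3 are used. The constraint of each resulting goal implies that the displayed elements are distinct and lie in $[0,n)$. For a list $[a_1,\ldots,a_j]$, this contradicts $j>n\ge0$. For the longer list it gives $n>b$, which contradicts $\mathit{on}_e(n)=1$. So the output is satisfied by interpreting the integer functions by their graphs and each $\mathit{top}_f$ as *true*. The set in the theorem is therefore $\mathit{Fin}$.

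Suppose that some strategy gave a satisfiable output for every $e\in\mathit{Fin}$. Then $e\in\mathit{Fin}$ would hold exactly when the strategy halts on $(P_e,\psi_e)$ and its output is satisfiable. Unsatisfiability of CHCs over LIA is recursively enumerable. So $\mathit{Fin}$ would be the intersection of a $\Sigma^0_1$ set and a $\Pi^0_1$ set, contradicting its $\Sigma^0_2$-completeness. ∎
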